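# Sharp Spectral Reconstruction for Correlation Clustering in the Pre-Adversarial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pre-adversarial model of Correlation Clustering, an adversary changes $B$ entries of the matrix of a hidden partition of $n$ items into $k$ clusters. Every entry is then flipped with probability $1/2-\epsilon$. Chierichetti, Panconesi, Re and Trevisan showed that a spectral algorithm misclassifies $O(k^5B/n+k^5/\epsilon^2)$ items when $k$ is constant, $B=o(n^2)$ and $\epsilon=\omega(n^{-1/2})$. We determine the optimal error in that regime, with the exact leading constant of the adversarial term and the exact exponent of the noise term. We then drop all three assumptions. Let $\beta=kB/n^2$ and $\theta=4\epsilon\sqrt n/(k\sqrt{1-4\epsilon^2})$. For constant $k$, a spectral algorithm beats random guessing whenever $\theta(1-\beta)>1$, and for $k=2$ this is exactly the information-theoretic boundary. For growing $k$ and any $\theta$ bounded above $1$, a spectral algorithm misclassifies at most a $\beta\theta/(\theta-1)+o(1)$ fraction of the items. This is non-trivial up to the same boundary, and no algorithm can do better than $\beta$.

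## 1 Introduction

An average-case analysis of a clustering algorithm is only as convincing as its generative model. Semi-adversarial models address this concern by letting an adversary alter a bounded part of the data. Most guarantees in such models are qualitative in the adversary's budget. They say that an algorithm survives a vanishing fraction of changes, or a small unspecified constant fraction.

For purely random models much more is known, including exact thresholds and exact error exponents. It is natural to ask for the same precision when an adversary is present. How many changes does it take to cause one mistake? How much extra signal makes up for a given budget? We answer these questions in the pre-adversarial model, using spectral algorithms.

### 1.1 Our Setting

The model is due to Chierichetti, Panconesi, Re and Trevisan [CPRT22]. The vertices $[n]$ are divided into $k$ clusters of nearly equal size. A $\pm1$ matrix records which pairs lie in the same cluster. An adversary changes at most $B$ entries, and then each entry is flipped with probability $1/2-\epsilon$.

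The main theorem of [CPRT22] assumes that $k$ is constant, $B=o(n^2)$ and $\epsilon=\omega(n^{-1/2})$. It gives a spectral algorithm that runs in time $\tilde O(n^2)$ and, with high probability, misclassifies at most $128k^5B/n+2048k^5/\epsilon^2$ vertices.

We state our results in terms of

$$\beta=\frac{kB}{n^2},\qquad \theta=\frac{4\epsilon\sqrt n}{k\sqrt{1-4\epsilon^2}},\qquad I=\frac{4\epsilon^2n}{k}.$$

Here $\beta$ is the budget relative to the number of intra-cluster entries. Without an adversary, $\theta=1$ is the Kesten–Stigum (KS) threshold, and for small $\epsilon$ the optimal error exponent is $I$. We also set

$$\alpha=\min\Big\{1,\frac{\ln(1/\beta)}{I}\Big\},\qquad c_k(\alpha)=\max\Big\{1-\frac1k,\ \frac1{2-\sqrt\alpha}\Big\}\le 1 .$$

### 1.2 Our Contribution

Table 1 summarizes the results. Our bounds are on the expected number of misclassified vertices.

| Regime | [CPRT22] | This paper | Lower bound |
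|---|---|---|---|
| $k$ constant, $\theta\to\infty$, $\beta\to0$ | $\frac{128k^5B}{n}+\frac{2048k^5}{\epsilon^2}$ | $(c_k(\alpha)+o(1))\frac{kB}{2n}+ne^{-(1-o(1))I}$ | same constant, same exponent |
| $k,\theta,\beta$ constant | not covered | beats guessing if $\theta(1-\beta)>1$ | impossible otherwise, for $k=2$ |
| $k\to\infty$, $\theta\ge1+\Omega(1)$, any $\beta$ | not covered | $\frac{\theta}{\theta-1}\beta n+o(n)$ | $\beta n-o(n)$, for $\beta<1$ |

*Table 1: Reconstruction against the pre-adversary. An additive $O(n^{-2})$ is omitted in the first row.*

**The Optimal Error in the Original Regime.** Theorem 4.1 improves both terms of the bound of [CPRT22] in the same running time. Theorem 7.1 shows that its constant is exact when $B=\omega(n)$. For example, if also $\epsilon=\omega(\sqrt{\ln n/n})$, the optimal error is $(1+o(1))(k-1)B/(2n)$. For weaker signals the constant can be larger, because the adversary can disguise a vertex as an unlucky member of another cluster.

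**The Exact Trade-off between Budget and Noise.** Theorem 5.1 gives non-trivial reconstruction whenever $\theta(1-\beta)>1$. For two clusters this reads $2\epsilon\sqrt n\,(1-2B/n^2)>1$, and Theorem 7.2 shows that it cannot be improved. So no pre-adversary moves the threshold further than one that spends its budget at random.

**Many Clusters and Arbitrary Budgets.** Theorem 6.1 allows $k$ to be as large as $\Theta(\sqrt n)$. Its bound is below $n$ exactly when $\theta(1-\beta)>1$. By Theorem 7.3, it is within a factor $\theta/(\theta-1)$ of optimal for every constant $\beta$. In particular, when $k,\theta\to\infty$ the optimal fraction of errors is exactly $\beta$.

### 1.3 Roadmap

Section 2 reviews earlier work, and Section 3 fixes notation and tools. Sections 4, 5 and 6 treat the three rows of Table 1. Section 7 proves the lower bounds, and Section 8 states what remains open.

## 2 Related Work

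**Semi-Adversarial Models.** We know of no improvement on [CPRT22] in its own model. Most of the literature concerns stronger adversaries, which act after the noise. Makarychev, Makarychev and Vijayaraghavan [MMV16] handle edge corruptions by semidefinite programming. In sparse graphs, Ding, d'Orsi, Nasser and Steurer [DdNS21] and Mohanty, Raghavendra and Wu [MRW24] reach the KS threshold under a small constant fraction of corruptions. Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHM+26] obtain nearly optimal accuracy in that setting for two clusters. Liu and Moitra [LM22] and Ding, Hua, Lindberg, Steurer and Storozhenko [DHL+25] attain the optimal noise exponent under node corruptions. These works do not identify the exact tolerable budget or the exact constant in the adversarial term.

**Clustering Reconstruction.** With $B=0$ the model is a dense Stochastic Block Model. Zhang and Zhou [ZZ16] found its optimal error exponent. Gao, Ma, Zhang and Zhou [GMZZ17] attained it by spectral initialization followed by voting, which is also the outline of Section 4. Deshpande, Abbe and Montanari [DAM17] proved the dense two-cluster threshold. Chin, Mossel, Sohn and Wein [CMSW25] studied the KS threshold for growing $k$, without an adversary.

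**Spectral Algorithms.** The outlying eigenvalues of low-rank perturbations of random matrices are well understood [BBP05, BGN11, BCSvH24]. Lemma 5.3 is a version of this phenomenon for an arbitrary full-rank signal and for test vectors that depend on the noise. Its proof uses self-avoiding walks, as in [Mas14, HS17], and builds approximate eigenvectors from walks, as in [MRW24]. We also borrow Bernoulli cloning [KOV15, BBH18], the iteration behind weak regularity lemmas [FK99, TTV09], and Broder's min-wise hashing [Bro97].

## 3 Preliminaries

Let $k\ge2$ and $s=n/k$. The clusters $C_1,\dots,C_k$ have sizes $(1+o(1))s$, uniformly. The zero-error matrix $M$ has $M_{ij}=1$ if $i,j$ share a cluster, and $M_{ij}=-1$ otherwise.

The adversary chooses a symmetric sign matrix $M'$ that differs from $M$ in at most $B=\beta ns$ entries, where $(i,j)$ and $(j,i)$ count separately. We regard $M'$ as fixed and assume $\beta\le1$. Each entry with $i\le j$ is then flipped independently with probability $1/2-\epsilon$. This gives the symmetric input $M''$.

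An algorithm knows $k$ and $\epsilon$ and outputs a partition. We match parts to clusters one-to-one so as to maximize the total overlap. A vertex is *correctly classified* if it lies in the part matched to its cluster, and $\mathrm{err}$ is the number of other vertices. If there are more than $k$ parts, all vertices in unmatched parts count as errors.

It is convenient to use $0/1$ matrices. With $J$ the all-ones matrix, let

$$Z=\frac{M+J}2,\qquad G=\frac{M'+J}2,\qquad Y=\frac{M''}{4\epsilon}+\frac J2 .$$

Then $\mathbb EY=G$. Every entry of $Y$ has variance $\sigma^2=(1-4\epsilon^2)/(16\epsilon^2)$, and $\theta=s/(\sigma\sqrt n)$. If $\epsilon\le1/2-\Omega(1)$, then $|Y_{ij}-G_{ij}|=O(\sigma)$. For large $n$, the matrix $G$ has at most $3ns$ ones.

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\circ$ for the entrywise product, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

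### 3.1 The technical toolkit

**Theorem 3.1** ([BvH16, LvHY18]). *Let $N$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. Let $v^2=\max_i\sum_j\mathbb EN_{ij}^2$. For every $\kappa>0$, with probability at least $1-n^{-3}$,*
$$\|N\|_{op}\le(2+\kappa)v+O_\kappa(b\sqrt{\ln n}).$$

**Theorem 3.2** ([DAM17, Theorem 1.4]). *Let $\xi\in\{\pm1\}^n$ be uniform. Suppose each product $\xi_i\xi_j$, $i<j$, is reported correctly with probability $1/2+\epsilon'$, independently, where $4\epsilon'^2n\to\lambda\in(0,1]$. Then the conditional expectation of $\xi_1\xi_2$ given the reports tends to $0$ in $L^2$.*

Because the adversary moves first, one input can be turned into several independent ones. The construction is the one in [KOV15, BBH18].

**Lemma 3.3** (Cloning). *Let $\epsilon<1/2$ and $h=\ln\frac{1+2\epsilon}{1-2\epsilon}$. Fix positive weights $w_0,\dots,w_L$ with sum $1$. From $M''$ one can produce, in time $O(n^2)$, independent samples of the model with the same $M'$ and with parameters $\epsilon_\ell=\frac12\tanh(w_\ell h/2)$.*

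*Proof.* Let $\nu_\pm$ be the desired joint law of the copies of an entry with $M'_{ij}=\pm1$. The ratio $\nu_+/\nu_-$ lies in $[e^{-h},e^h]$. So $\nu'_\pm=(e^h\nu_\pm-\nu_\mp)/(e^h-1)$ are probability distributions. On reading $M''_{ij}=\pm1$, sample from $\nu'_\pm$. If $M'_{ij}=\pm1$, the result has law $(e^h\nu'_\pm+\nu'_\mp)/(e^h+1)=\nu_\pm$. ∎

We write $Y^{(\ell)},\sigma_\ell,\theta_\ell$ for the quantities of the $\ell$-th copy. Note that $\epsilon_\ell\ge w_\ell\epsilon$ and $\theta_\ell=\theta\sinh(w_\ell h/2)/\sinh(h/2)$.

## 4 The Optimal Error for Small Budgets

In this section $k$ is constant, $\epsilon=\omega(n^{-1/2})$ and $B=o(n^2)$. Thus $I\to\infty$ and $\beta\to0$.

### 4.1 Proof Strategy

A spectral step finds a rough partition, and each vertex then measures its density towards each part. Choosing the densest part would let the adversary cause one error with about $2s$ changes. We instead commit to a label only near the ideal density vector, and randomize elsewhere. The committed region is just large enough that unattacked vertices rarely leave it.

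### 4.2 Our Algorithm

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

**Algorithm VOTE**$(\delta)$.

1. If $\epsilon>1/4$, add random flips to make $\epsilon=1/4$. Clone the input into $Y^{(0)},Y^{(1)}$ with weights $\delta,1-\delta$.
2. Let $\hat Y$ be the best rank-$k$ approximation of $Y^{(0)}$. Repeat $O(\log n)$ times: draw $k$ random pivots, and assign each $i$ to the pivot $p$ maximizing $\hat Y_{ip}$. Keep the partition $\hat C_1,\dots,\hat C_k$ whose $0/1$ matrix is closest to $\hat Y$ in Frobenius norm.
3. Let $x_i\in\mathbb R^k$ have as its $a$-th coordinate the mean of $Y^{(1)}_{ij}$ over $j\in\hat C_a$.
4. Let $r=\min\{\sqrt{\alpha/2}+4\delta,\ 1/\sqrt2\}$. If $\|x_i-e_a\|_2<r$ for some $a$, give $i$ the label $a$. Otherwise draw its label independently from a distribution with $p_a\ge1-(1-\frac1k)\|x_i-e_a\|_1$ for all $a$.

### 4.3 Algorithm VOTE attains the optimal constant

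**Theorem 4.1.** *For every small fixed $\delta>0$ and all large $n$, VOTE outputs $k$ parts in time $\tilde O(n^2)$, and*
$$\mathbb E\,\mathrm{err}\le\big(c_k(\alpha)+7\delta\big)\frac{kB}{2n}+ne^{-(1-9\delta)I}+O(n^{-2}).$$

Letting $\delta\to0$ slowly gives the bound in Table 1. We may assume $\epsilon\le1/4$. Indeed, for larger $\epsilon$ we have $I=\Theta(n)$ both before and after step 1. The exponential term is then $O(n^{-2})$, and $\alpha=o(1)$ unless $B=0$.

**Lemma 4.2.** *With probability $1-O(n^{-3})$, step 2 misclassifies $o(n)$ vertices.*

*Proof.* By Theorem 3.1, with probability $1-n^{-3}$ we have $\|Y^{(0)}-Z\|_{op}\le3\sigma_0\sqrt n+\sqrt B=o(n)$. Since $Z$ has rank $k$,
$$\|\hat Y-Z\|_F\le2\sqrt{2k}\,\|Y^{(0)}-Z\|_{op}=o(n).$$
So in all but $o(n)$ columns, only $o(n)$ entries of $\hat Y$ are off by $1/2$ or more. With probability $k!/k^k-o(1)$, a trial picks one such column from each cluster, and it then makes $o(n)$ errors. Some trial does so with probability $1-n^{-3}$.

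The partition we keep therefore disagrees with $Z$ on $o(n^2)$ pairs. This forces each cluster to have all but $o(n)$ of its vertices in one part, and these parts to be distinct. ∎

**Lemma 4.3.** *Step 4 is well defined. Let $c=\max\{1-\frac1k,\frac1{2-\sqrt2r}\}$. Given $x_i$, for every $a$, the label of $i$ differs from $a$ with probability at most $c\|x_i-e_a\|_1$.*

*Proof.* The open balls are disjoint because $r\le1/\sqrt2$. Suppose exactly $m$ of the numbers $1-(1-\frac1k)\|x_i-e_a\|_1$ are positive. If $m\le1$, their sum is at most $1$. Let $m\ge2$. Any two of the distances $\|x_i-e_a\|_1$ add up to at least $2$, so any $m$ of them add up to at least $m$. The positive numbers thus sum to at most $m/k\le1$. Hence the distribution exists, and the claim holds outside the balls.

Inside the ball around $e_a$ there is nothing to prove. Inside the ball around $e_b$ with $b\ne a$,
$$\|x_i-e_a\|_1\ge1-x_{i,a}+x_{i,b}=2+\langle x_i-e_b,\,e_b-e_a\rangle\ge2-\sqrt2r\ge1/c.\qquad∎$$

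*Proof of Theorem 4.1.* Condition on a successful step 2, and number the parts accordingly. Failure contributes $O(n^{-2})$ to the expected error.

Let $b_i$ be the number of adversarial changes in row $i$. For $i\in C_a$,
$$\|\mathbb Ex_i-e_a\|_1\le b_i/s+o(1).$$
The entries of a row of $Y^{(1)}$ are independent, and each lies in an interval of length $1/(2\epsilon_1)$. Apply Hoeffding's inequality along each direction of a fine net of the unit sphere of $\mathbb R^k$. For $u\in[0,1]$ this gives
$$\Pr\big(\|x_i-\mathbb Ex_i\|_2\ge u\big)\le\exp\big(-(2(1-\delta)^2u^2-o(1))I\big).\tag{1}$$
Each coordinate of $x_i$ has variance $O(1/I)$, so also $\mathbb E\|x_i-\mathbb Ex_i\|_1=o(1)$.

Call $i$ *heavy* if $b_i\ge\delta s$, and *light* otherwise.

A light vertex is misclassified only if $\|x_i-\mathbb Ex_i\|_2\ge r-2\delta$. By (1), this has probability at most $\exp(-(2(r-3\delta)^2-o(1))I)$. If $r<1/\sqrt2$, then $\beta=e^{-\alpha I}$ and $2(r-3\delta)^2\ge\alpha+2\delta^2$, so the probability is $o(\beta)$. If $r=1/\sqrt2$, it is at most $e^{-(1-9\delta)I}$. Light vertices thus contribute at most $o(kB/n)+ne^{-(1-9\delta)I}$.

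The number $m$ of heavy vertices is at most $B/(\delta s)$, so $m^2\le Bk\beta/\delta^2=o(B)$. Counting the changes in heavy rows and heavy columns gives $2\sum_{i\text{ heavy}}b_i-m^2\le B$. By Lemma 4.3, heavy vertices contribute at most
$$c\sum_{i\text{ heavy}}\Big(\frac{b_i}s+o(1)\Big)\le(c+o(1))\frac{kB}{2n}.$$
Finally, $c\le c_k(\alpha)+6\delta$.

**Running Time.** The $k$-th singular value of $Y^{(0)}$ is $\Theta(n)$ and the next is $o(n)$. So $O(\log n)$ block power iterations compute $\hat Y$ to inverse polynomial accuracy. Each trial, and each other step, takes time $O(n^2)$. ∎

The budget enters the algorithm only through $r$. If $B$ is unknown, the choice $r=1/\sqrt2$ gives the same bound with $1$ in place of $c_k(\alpha)$.

## 5 Reaching the Threshold

### 5.1 Proof Strategy

When $\beta$ is constant, the adversary can move the matrix by as much as its eigengap, and perturbation bounds say nothing. However, it can reduce the *average* of the quadratic form of $G$ over the cluster directions only by a factor $1-\beta$. If that average stays above the noise level, the clusters must correlate with some outlying eigenvectors, though not necessarily the leading ones. A Frobenius norm bound shows that there are only $O(k)$ outliers.

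### 5.2 Our Algorithm

Assume $\epsilon\le1/2-\Omega(1)$ and $1\le\theta=O(1)$, so that $k=O(\sqrt n)$. Write
$$X=\frac{Y}{\sigma\sqrt n}=S+W,\qquad S=\frac\theta sG,\qquad\|S\|_F^2\le3\theta^2k .$$
The entries of $W$ are centered, have variance $1/n$, and are $O(n^{-1/2})$.

For a constant $t>1$, let $\zeta=(t+1/t-2)/2$ and $d=\lceil12\theta^2k/\zeta^2\rceil$. Let $\Pi=\Pi_t(Y)$ project onto the $d$ eigenvectors of $X$ whose eigenvalues are largest in absolute value.

At most $d$ singular values of $S$ exceed $\zeta/2$. By Theorem 3.1, $\|W\|_{op}\le2+\zeta/4$ with probability $1-o(1)$. In that event the $(d+1)$-th singular value of $X$ is at most $2+3\zeta/4$, and so
$$\text{the range of }\Pi\text{ contains every eigenvector of }X\text{ with eigenvalue above }2+\zeta.\tag{2}$$

**Algorithm OUTLIER**$(t,R)$.

1. Pick $v$ uniformly from an orthonormal basis of the range of $\Pi_t(Y)$.
2. Let $y_i$ be $\sqrt n\,v_i/R$, truncated to $[-1,1]$.
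3. Give $i$ label $1$ with probability $(1+y_i)/k$, label $2$ with probability $(1-y_i)/k$, and each other label with probability $1/k$.

### 5.3 Algorithm OUTLIER succeeds when $\theta(1-\beta)>1$

**Theorem 5.1.** *Fix $k,\theta,\beta$ with $\theta(1-\beta)>1$. There are constants $t,R$ and $c>0$ such that, for large $n$ and against every pre-adversary, OUTLIER correctly classifies at least $(1/k+c)n$ vertices in expectation. It runs in time $\tilde O(n^2)$.*

The next two lemmas allow $k$ to grow, since we use them again in Section 6.

A *path* of length $\ell$ is a sequence $\gamma=(i_0,\dots,i_\ell)$ of distinct vertices. Let $W_\gamma=\prod_{j=1}^{\ell}W_{i_{j-1}i_j}$. Let $(A_\ell)_{ij}$ be the sum of $W_\gamma$ over paths of length $\ell$ from $i$ to $j$. Thus $A_0=\mathrm{Id}$. Put $A_{-1}=0$ and $E_\ell=WA_\ell-A_{\ell+1}-A_{\ell-1}$.

**Lemma 5.2.** *For fixed $\ell\ge0$ and deterministic matrices $F,F'$:*

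1. *$\mathbb E\|F'A_\ell F\|_F^2\le\frac2n\|F'\|_F^2\|F\|_F^2$ if $\ell\ge1$;*
2. *$\mathbb E\|A_\ell F\|_F^2\le2\|F\|_F^2$;*
3. *$\mathbb E\|E_\ell F\|_F^2=O_\ell(\|F\|_F^2/n)$.*

*Proof.* It suffices to treat vectors $F'=u^T$ and $F=v$. For $\ell\ge1$, paths with different edge sets have orthogonal weights, each edge set belongs to two paths, and $\mathbb EW_\gamma^2=n^{-\ell}$. Hence
$$\mathbb E(u^TA_\ell v)^2\le2n^{-\ell}\sum_\gamma u_{i_0}^2v_{i_\ell}^2\le\tfrac2n\|u\|^2\|v\|^2 .$$
This is the first claim. Summing over a basis of vectors $u$ gives the second, which is trivial for $\ell=0$.

For the third, write $(WA_\ell v)_i=\sum_\gamma W_{ii_0}W_\gamma v_{i_\ell}$. The paths that avoid $i$ contribute $(A_{\ell+1}v)_i$. For paths with $i_1=i$, split $W_{i_0i_1}^2$ into $\frac1n$ and $W_{i_0i_1}^2-\frac1n$. The first summand contributes $(1-\ell/n)(A_{\ell-1}v)_i$, and the correction $\frac\ell nA_{\ell-1}v$ is small enough by the second claim.

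What remains is, for each $0\le j\le\ell$, a sum of terms $\xi_{\gamma,j}v_{i_\ell}$ over the paths with $i_j=i$. Here $\xi_{\gamma,j}$ is a product of independent centered factors, one for each distinct edge or loop of $\gamma\cup\{i_0i_j\}$. It satisfies $\mathbb E\xi_{\gamma,j}^2=O(n^{-\ell-1})$. For fixed $j$, two such products are orthogonal unless their paths have the same vertex set, and at most $(\ell+1)!$ paths share a vertex set. The second moments, summed over $i$, are therefore
$$O_\ell(n^{-\ell-1})\sum_\gamma v_{i_\ell}^2=O_\ell(\|v\|^2/n).\qquad∎$$

**Lemma 5.3.** *Let $P$ be one of the following:*

*(a) a deterministic orthogonal projector of rank at most $k$;*

*(b) if $k\to\infty$, a matrix $\sum_au_au_a^T$, where $u_a$ is supported on $C_a$, has norm at most $1$, and may depend arbitrarily on $Y$ and on other randomness.*

*Then, with $K=3\theta t/(t-1)$,*
$$\mathbb E\langle S,P\rangle\le t\,\mathbb E\operatorname{tr}P+K\sqrt{k\,\mathbb E\langle\Pi,P\rangle}+o(k).$$

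*Proof.* In both cases $0\preceq P\preceq\mathrm{Id}$ and $\|P\|_F\le\sqrt k$. Let $S=\sum_b\lambda_bv_bv_b^T$ be the spectral decomposition. For $\ell\ge-1$, define the deterministic matrix
$$F_\ell=\sum_{\lambda_b\ge t}\lambda_b^{1-\ell}v_bv_b^T .$$
Then $\|F_\ell\|_F\le t^{-\ell}\|S\|_F$ for $\ell\ge0$. Since $S-F_0\preceq t\,\mathrm{Id}$,
$$\langle S,P\rangle\le t\operatorname{tr}P+\langle F_0,P\rangle.\tag{3}$$
Fix an integer $T$, and set
$$\Phi=\sum_{\ell=0}^TA_\ell F_\ell,\qquad\Lambda=\sum_{\lambda_b\ge t}(\lambda_b+\lambda_b^{-1})v_bv_b^T .$$
By Lemma 5.2, $(\mathbb E\|\Phi\|_F^2)^{1/2}\le K\sqrt k$.

*First, $\Phi$ lies almost entirely in the outlying eigenspace.* We have $\Phi\Lambda=\sum_{\ell=0}^T A_\ell(F_{\ell-1}+F_{\ell+1})$ and $SF_0=F_{-1}$. Therefore
$$X\Phi-\Phi\Lambda=\sum_{\ell=1}^TSA_\ell F_\ell+\sum_{\ell=0}^TE_\ell F_\ell+A_{T+1}F_T-A_TF_{T+1}.$$
By Lemma 5.2, the expected Frobenius norm of the right side is
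$$O(k/\sqrt n)+O_T(\sqrt{k/n})+O(t^{-T}\sqrt k)=(O(t^{-T})+o(1))\sqrt k .$$

Let $\Pi_0$ project onto the eigenvectors of $X$ with eigenvalue above $2+\zeta$. Suppose $Xz=\mu z$ with $\mu\le2+\zeta$. If $\lambda_b\ge t$, then
$$z^T(X\Phi-\Phi\Lambda)v_b=(\mu-\lambda_b-\lambda_b^{-1})\,z^T\Phi v_b,$$
and the factor in parentheses is at most $-\zeta$. If $\lambda_b<t$, then $\Phi v_b=0$. Summing squares over both eigenbases gives
$$\|(\mathrm{Id}-\Pi_0)\Phi\|_F\le\|X\Phi-\Phi\Lambda\|_F/\zeta .$$
Also $\langle\Pi_0\Phi,P\rangle\le\|\Phi\|_F\|\Pi_0P\|_F\le\|\Phi\|_F\sqrt{\langle\Pi_0,P\rangle}$. By (2), $\mathbb E\langle\Pi_0,P\rangle\le\mathbb E\langle\Pi,P\rangle+o(k)$. Cauchy–Schwarz now gives
$$\mathbb E\langle\Phi,P\rangle\le K\sqrt{k\,\mathbb E\langle\Pi,P\rangle}+(O(t^{-T})+o(1))k.\tag{4}$$

*Second, $P$ does not distinguish $\Phi$ from $F_0$.* Let $\ell\ge1$. In case (a), Lemma 5.2 applied to an orthonormal basis of the range of $P$ gives
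$$\mathbb E|\langle A_\ell F_\ell,P\rangle|\le\sqrt{2k/n}\,\|F_\ell\|_F=o(k).$$
In case (b), let $D_a$ be the coordinate projector onto $C_a$. Whatever the vectors $u_a$ are, $|\langle A_\ell F_\ell,P\rangle|\le\sum_a\|D_aA_\ell F_\ell D_a\|_F$. The expectation of this sum is at most
$$\sum_a\sqrt{2|C_a|/n}\,\|F_\ell D_a\|_F\le\sqrt2\,\|F_\ell\|_F=O(\sqrt k)=o(k).$$

Thus $\mathbb E\langle F_0,P\rangle=\mathbb E\langle\Phi,P\rangle+o(k)$. Combine this with (3) and (4), and let $T\to\infty$ after $n\to\infty$. ∎

*Proof of Theorem 5.1.* Choose $1<t<\theta(1-\beta)$. Let
$$P=\sum_a\frac{\mathbf 1_{C_a}\mathbf 1_{C_a}^T}{|C_a|}-\frac Jn .$$
This is a projector of rank $k-1$. Its entries are at most $(1+o(1))(k-1)/n$ in absolute value, and $\langle Z,P\rangle=(1+o(1))(k-1)s$. The matrices $G$ and $Z$ differ in at most $\beta ns$ entries, so
$$\langle S,P\rangle\ge(k-1)\,\theta(1-\beta)-o(1).$$
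Lemma 5.3(a) now gives $\mathbb E\langle\Pi,P\rangle=\Omega(1)$. Hence
$$\mathbb E\|Pv\|\ge\mathbb E\|Pv\|^2=\mathbb E\langle\Pi,P\rangle/d\ge c_0$$
for a constant $c_0>0$ that does not depend on the adversary.

Given $v$, let $C_a$ and $C_b$ be distinct clusters on which its mean is largest and smallest, respectively. These means differ by at least $\|Pv\|/\sqrt n$, and each is $O(n^{-1/2})$. Moreover $|Ry_i-\sqrt nv_i|\le nv_i^2/R$. Therefore
$$\sum_{i\in C_a}y_i-\sum_{i\in C_b}y_i\ge\frac nR\Big(\frac{\|Pv\|}k-\frac1R\Big)-o(n).$$
Match label $1$ to $C_a$, label $2$ to $C_b$, and the other labels arbitrarily. Given $v$, the expected number of correct vertices is $n/k$ plus $1/k$ times the left side. Taking $R=2k/c_0$ proves the claim.

**Running Time.** We used only that $\Pi$ is a projector of rank $d=O(1)$ satisfying (2). There is a constant gap between $2+3\zeta/4$ and $2+\zeta$. So $O(\log n)$ block power iterations produce such a projector, up to an inverse polynomial error that the $o(k)$ terms absorb. ∎

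## 6 Going Beyond a Constant Number of Clusters

### 6.1 Proof Strategy

Call $(i,j)$ a *true entry* if $i,j$ share a cluster and $G_{ij}=1$. There are only $O(n^2/k)$ true entries. We look for a sparse *mask* that contains most of them. Restricted to a sparse mask, the noise has negligible operator norm.

The large entries of $\Pi$ give a first mask. Once a vertex has many mask neighbors in its own cluster, one matrix product reveals nearly all of its true entries. By Lemma 5.3, the other vertices can hide only about $s/\theta$ true entries each, on average. Repeating the product gives a contraction with ratio about $1/\theta$. This is the source of the factor $\theta/(\theta-1)$.

### 6.2 Our Algorithm

We identify a set of entries with its $0/1$ matrix. Let $\tau=1/\ln k$. The operation TRIM symmetrizes a set of entries, and then deletes the rows and columns of the $\lceil\tau n\rceil$ vertices of highest degree. Applied to $m$ entries, it leaves maximum degree at most $2m/(\tau n)$. It deletes $O(\tau ns)$ intra-cluster entries.

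**Algorithm GROW**$(t,w,L,\rho)$.

1. If $\theta\ge3/\rho$, set $H=J$ and $Y^*=Y$, and go to step 5.
2. Clone the input into $Y^{(0)}$, of weight $1-w$, and $Y^{(1)},\dots,Y^{(L+1)}$, each of weight $w/(L+1)$.
3. Let $H_0=\mathrm{TRIM}\{(i,j):\Pi_t(Y^{(0)})_{ij}\ge\tau/s\}$. For $0\le\ell<L$, let
$$H_{\ell+1}=\mathrm{TRIM}\big(H_\ell\cup\{(i,j):(H_\ell^2\,Y^{(\ell+1)})_{ij}\ge\tau^3s^2/4\}\big).$$
4. Set $H=H_L$ and $Y^*=Y^{(L+1)}\circ H$.
5. Let $\mathcal K$ be the set of symmetric matrices with entries in $[0,1]$ and total sum at most $\max\{0,\langle Y^*,J\rangle+\rho ns\}$. Start from $\hat G=0$, and repeat at most $\lceil3/\rho^2\rceil$ times:
   - Let $Q$ project onto the top $k$ eigenvectors of $Y^*-\hat G$.
   - If $\langle Y^*-\hat G,Q\rangle\le2\rho n$, leave the loop.
   - Otherwise replace $\hat G$ by the Frobenius projection of $\hat G+\rho sQ$ onto $\mathcal K$.
6. For each $i$, form a set $N_i$ containing each $j$ with probability $\hat G_{ij}$. Draw one uniform ordering of $[n]$. Label $i$ with the first element of $N_i$, or arbitrarily if $N_i$ is empty. Output the label classes.

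The projection in step 5 subtracts a common constant from all entries and truncates them to $[0,1]$. So the cost of GROW is dominated by a constant number of eigendecompositions and matrix products. It does not need to know $B$.

### 6.3 Algorithm GROW copes with every budget

**Theorem 6.1.** *Fix $\eta,\delta>0$. Let $k$ and $B$ be arbitrary, and suppose that $\epsilon\le1/2-\eta$, $\theta\ge1+\eta$ and $I\to\infty$. There are constants $t,w,L,\rho$, depending only on $\eta$ and $\delta$, such that for large $n$ GROW satisfies*
$$\mathbb E\,\mathrm{err}\le\frac\theta{\theta-1}\cdot\frac{kB}n+\delta n .$$

Since $I=(1-4\epsilon^2)k\theta^2/4$, the condition $I\to\infty$ is automatic when $k\to\infty$.

Take $\rho=\delta/32$. Take $t-1$ and $w$ so small that $q=t/\theta_0$ satisfies
$$q\le\frac1{1+\eta/2},\qquad\frac1{1-q}\le\frac\theta{\theta-1}+\frac\delta4 .$$
Take $L$ with $(1+\eta/2)^{-L}\le\delta/4$.

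The next two lemmas concern the case $\theta<3/\rho$. In that case $k\to\infty$ and $\tau\to0$. Let $U_\ell$ be the set of vertices with fewer than $\tau s$ $H_\ell$-neighbors in their own cluster.

**Lemma 6.2.** *With probability $1-o(1)$, every $H_\ell$ has maximum degree at most $\tau^{-O(1)}s$. For $\ell<L$, the expected number of true entries that lie outside $U_\ell\times U_\ell$ and are missing from $H_{\ell+1}$ is $o(ns)$.*

*Proof.* Since $\|\Pi\|_F^2=O(k)$, only $O(ns/\tau^2)$ entries of $\Pi$ reach $\tau/s$. This gives the degree bound for $H_0$.

Now condition on $H_\ell$ having maximum degree at most $\Delta s$, with $1\le\Delta\le\tau^{-O(1)}$. The entries of $H_\ell^2$ are at most $\Delta s$, and its row and column sums are at most $\Delta^2s^2$. The copy $Y^{(\ell+1)}$ is independent of $H_\ell$, and $\sigma_{\ell+1}^2=O(s/k)$. So $(H_\ell^2Y^{(\ell+1)})_{ij}$ has mean $(H_\ell^2G)_{ij}$ and variance $O(\Delta^3s^4/k)$. By Chebyshev's inequality, it deviates from its mean by $\tau^3s^2/8$ or more with probability
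$$O(\Delta^3\tau^{-6}/k)=o(1).\tag{5}$$

The means are non-negative and sum to at most $3\Delta^2ns^3$. So only $O(\Delta^2\tau^{-3}ns)$ of them reach $\tau^3s^2/8$. Together with (5), the expected number of added entries is $O(\Delta^3\tau^{-6}ns)$. Markov's inequality, with a further factor $1/\tau$, and trimming give the degree bound for $H_{\ell+1}$.

For the second claim, call an intra-cluster pair $(p,j)$ *weak* if $(H_\ell G)_{pj}<\tau^2s$. There are at most $2\tau^2ns^2$ triples $(p,i,j)$ with $(p,j)$ weak and $(H_\ell)_{pi}=G_{ij}=1$.

Consider a true entry $(i,j)$ with $i\notin U_\ell$ and $(H_\ell^2G)_{ij}<\tau^3s^2/2$. Fewer than $\tau s/2$ neighbors $p$ of $i$ have $(H_\ell G)_{pj}\ge\tau^2s$. But $i$ has at least $\tau s$ neighbors in its cluster, so $(i,j)$ lies in at least $\tau s/2$ of the triples. Hence there are at most $4\tau ns$ such entries.

By (5), every other true entry with $i\notin U_\ell$ is added with probability $1-o(1)$. Symmetrization handles $j\notin U_\ell$, and trimming loses $O(\tau ns)$ true entries. ∎

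**Lemma 6.3.** *The expected number of true entries missing from $H_L$ is at most $\big(\frac q{1-q}\beta+q^L+o(1)\big)ns$.*

*Proof.* Let $z_\ell ns$ be the expected number of true entries missing from $H_\ell$.

There are at least $(1-\beta-o(1))ns$ true entries. By the definition of $U_\ell$, the mask $H_\ell$ contains at most $(n-|U_\ell|)s+o(ns)$ of them. Thus
$$\mathbb E|U_\ell|\le(\beta+z_\ell+o(1))n.\tag{6}$$

Let $U=U_0\cap U_\ell$, and let $e(U)$ be the number of true entries in $U\times U$. Apply Lemma 6.2 to rounds $0$ and $\ell$, and recall that each trimming loses $o(ns)$ true entries. This gives
$$z_{\ell+1}ns\le\mathbb E\,e(U)+o(ns).\tag{7}$$

We bound $e(U)$ by applying Lemma 5.3(b) to $Y^{(0)}$, with $u_a=\mathbf 1_{C_a\cap U}/\sqrt{|C_a|}$. The entries of $P$ are non-negative, are $O(1/s)$, and sum to at most $n$. The positions with $\Pi_{ij}<\tau/s$ therefore contribute at most $\tau k$ to $\langle\Pi,P\rangle$.

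Every other position in the support of $P$ either belongs to $H_0$ or was trimmed. Since $U\subseteq U_0$, there are $O(\tau ns)$ such positions. They contribute at most $\|\Pi\|_F\cdot O(\sqrt{\tau ns}/s)=O(\sqrt\tau\,k)$. Hence $\langle\Pi,P\rangle=o(k)$.

On the other hand,
$$\langle S,P\rangle=(1+o(1))\frac{\theta_0\,e(U)}{s^2},\qquad\operatorname{tr}P=(1+o(1))\frac{|U|}s .$$
So Lemma 5.3 gives $\mathbb E\,e(U)\le qs\,\mathbb E|U_\ell|+o(ns)$. With (6) and (7),
$$z_{\ell+1}\le q(\beta+z_\ell)+o(1).$$
Iterating from $z_0\le1+o(1)$ proves the lemma. ∎

**Lemma 6.4.** *Let $G^*=G\circ H$. If $\|Y^*-G^*\|_{op}\le\rho s$, then steps 5 and 6 misclassify at most $\|G^*-Z\|_1/s+8\rho n+o(n)$ vertices in expectation.*

*Proof.* We have $|\langle Y^*-G^*,J\rangle|\le\rho ns$, so $G^*\in\mathcal K$. Also $|\langle Y^*-G^*,Q\rangle|\le\rho n$ for every projector $Q$ of rank $k$.

Whenever step 5 updates $\hat G$, we therefore have $\langle G^*-\hat G,Q\rangle>\rho n$. Adding $\rho sQ$ decreases $\|G^*-\hat G\|_F^2$ by more than $2\rho^2ns-\rho^2s^2k=\rho^2ns$. Projecting onto the convex set $\mathcal K$ does not increase it. Its initial value is at most $3ns$, so the loop ends through its test.

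At that point $\langle G^*-\hat G,Q'\rangle\le3\rho n$ for every projector $Q'$ of rank $k$, since $Q$ maximizes $\langle Y^*-\hat G,\cdot\rangle$ among them. Taking $Q'$ to project onto the span of the cluster indicators gives
$$\langle G^*-\hat G,Z\rangle\le3\rho ns+o(ns).$$
Also $\langle\hat G-G^*,J\rangle\le2\rho ns$. Every matrix $A$ with entries in $[0,1]$ satisfies $\|A-Z\|_1=\langle Z,J\rangle+\langle A,J-2Z\rangle$. Hence
$$\|\hat G-Z\|_1\le\|G^*-Z\|_1+8\rho ns+o(ns).$$

In step 6, match each cluster $C$ to the label given by its own first element. These labels are distinct. Given $N_i$, a vertex $i\in C$ receives that label whenever the first element of $N_i\cup C$ lies in $N_i\cap C$. So it is misclassified with probability at most $|N_i\triangle C|/|C|$. Taking expectations and summing over $i$ gives $(1+o(1))\|\hat G-Z\|_1/s$. ∎

*Proof of Theorem 6.1.* If $\theta\ge3/\rho$, then $G^*=G$. By Theorem 3.1, $\|Y-G\|_{op}\le3s/\theta\le\rho s$ with probability $1-o(1)$. Lemma 6.4 gives expected error at most $\beta n+8\rho n+o(n)$.

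Otherwise, by Lemma 6.2, with probability $1-o(1)$ the mask $H$ has maximum degree at most $\Delta s$, where $\Delta=(\ln k)^{O(1)}$. It is independent of $Y^{(L+1)}$, and $s=\Omega(\sqrt n)$. So Theorem 3.1 gives, with probability $1-o(1)$,
$$\|Y^*-G^*\|_{op}=O(\sigma_{L+1}\sqrt{\Delta s})=O(s\sqrt{\Delta/k})=o(s).$$
The quantity $\|G^*-Z\|_1$ is at most $B$ plus the number of true entries missing from $H$. By Lemmas 6.3 and 6.4,
$$\frac{\mathbb E\,\mathrm{err}}n\le\frac\beta{1-q}+q^L+8\rho+o(1)\le\frac{\theta\beta}{\theta-1}+\delta.\qquad∎$$

**Exactly $k$ Parts.** GROW may output more than $k$ parts, and Theorem 6.1 counts the surplus parts as errors. If at most $k$ parts are allowed, keep each part $D$ with probability $\min\{1,|D|/s\}$. These probabilities sum to at most $k$, so systematic sampling keeps at most $k$ parts. Distribute the remaining vertices arbitrarily.

If the matched overlaps were $m_1,\dots,m_k$, the expected overlap is now at least
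$$(1-o(1))\sum_am_a^2/s\ge(1-o(1))\Big(\sum_am_a\Big)^2\Big/n .$$
So an expected accuracy $1-\gamma$ becomes at least $(1-\gamma)^2-o(1)$. The error at most doubles, up to $o(n)$, and the accuracy stays positive in the same region.

## 7 Information-Theoretic Lower Bounds

Each bound below holds for every algorithm, on some sequence of instances allowed by Section 3. The running time and the number of output parts are unrestricted.

For the noise term in Theorem 4.1 we rely on [ZZ16]. For $B=0$, constant $k$, $\epsilon\to0$ and $I\to\infty$, they show that the minimax expected error of $k$-part estimators over nearly balanced partitions is $ne^{-(1+o(1))I}$. The next theorem matches the adversarial term.

**Theorem 7.1.** *Let $k$ be constant, $\epsilon=\omega(n^{-1/2})$, $B=\omega(n)$ and $B=o(n^2)$. Then $\mathbb E\,\mathrm{err}\ge(c_k(\alpha)-o(1))\frac{kB}{2n}$.*

*Proof.* Fix a small $\delta>0$. We choose a set $V$ of $o(n)$ vertices. The other vertices, called *anchors*, are divided evenly among the clusters, and their labels are revealed.

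Give an output part the name $a$ if it contains more than half of the anchors of $C_a$, resolving any ambiguity arbitrarily. If $\mathrm{err}<s/4$, these names agree with the optimal matching. Otherwise $\mathrm{err}\ge|V|$. In both cases, $\mathrm{err}$ is at least the number of wrongly named vertices of $V$.

*Erasure.* Let $|V|=\lfloor(1-\delta)B/(2s)\rfloor$, with independent uniform labels on $V$. The adversary sets the rows and columns of $V$ to $0$ in $G$. This costs at most $(2+o(1))s|V|\le B$. The input is independent of the labels on $V$, so the expected error is at least $(1-1/k)|V|$. This gives the first term of $c_k(\alpha)$.

*Disguise.* Passing to a subsequence, let $\alpha\to\alpha_0$. If $\alpha_0=0$, the first term is the maximum, so assume $\alpha_0>0$. Then $I=O(\ln n)$ and $\epsilon\to0$. Fix $0<x<\sqrt{\alpha_0}/2$, and set
$$|V|=\lfloor n/I\rfloor,\qquad\mu=\frac{(1-\delta)B}{4(1-x)s},\qquad p=\frac\mu{|V|}\le e^{-(\alpha_0-o(1))I}.$$

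Each vertex of $V$ is independently an *impostor*, belonging to $C_1$, with probability $p$. Otherwise it belongs to $C_2$. The adversary sets $G=1$ on $V\times V$. It also flips each pair between an impostor and an anchor of $C_1\cup C_2$ independently with probability $1-x$.

An impostor costs $(4(1-x)+o(1))s$ changes on average, and $\mu\to\infty$. So the event $\mathcal E$ that the budget is respected and there are at most $2\mu$ impostors has probability $1-o(1)$.

Only the entries between $i\in V$ and the anchors of $C_1\cup C_2$ carry information about its label. Let $\nu_1$ be their law for an impostor, and $\nu_2$ their law otherwise. Both are products of $(2+o(1))s$ Bernoulli laws with parameters $1/2+o(1)$, and corresponding parameters differ by $2\epsilon x$. Under $\nu_1$, the variable $\ln(\nu_1/\nu_2)$ therefore has mean
$$(1+o(1))\,2s\cdot8\epsilon^2x^2=(4x^2+o(1))I$$
and variance $O(I)$.

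Since $4x^2<\alpha_0$, we have $p\nu_1\le(1-p)\nu_2$ with $\nu_1$-probability $1-o(1)$. The Bayes error for $i$ is thus $\sum\min\{p\nu_1,(1-p)\nu_2\}\ge(1-o(1))p$. So every guess of the set of impostors makes at least $(1-o(1))\mu$ mistakes in expectation.

It remains to restrict to $\mathcal E$. Replace any guess with more than $4\mu$ elements by the empty set. This adds no mistakes on $\mathcal E$. The number of mistakes now has second moment $O(\mu^2)$, so the complement of $\mathcal E$ contributes $o(\mu)$. Hence some instance within budget forces $(1-o(1))\mu$ expected errors. Letting $\delta\to0$ and $x\to\sqrt{\alpha_0}/2$ gives the second term. ∎

**Theorem 7.2.** *Let $k=2$, and fix $\theta>0$ and $\beta<1$ with $\theta(1-\beta)\le1$. Then $\mathbb E\,\mathrm{err}\ge n/2-o(n)$.*

*Proof.* Draw uniform labels $\xi\in\{\pm1\}^n$. Let the adversary flip each pair independently with probability $\beta'/2$, where $\beta'=\max\{0,\beta-n^{-1/2}\}$. With probability $1-o(1)$, the clusters are nearly equal and the budget is respected.

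The input follows the model of Theorem 3.2 with $\epsilon'=\epsilon(1-\beta')$, and $4\epsilon'^2n\to\theta^2(1-\beta)^2\le1$. Write $\xi(D)=\sum_{i\in D}\xi_i$. Summing over the output parts $D$,
$$\mathbb E\sum_D\xi(D)^2\le\sum_{i,j}\mathbb E\big|\mathbb E[\xi_i\xi_j\mid M'']\big|=o(n^2).$$
If $D_+$ and $D_-$ are the matched parts, the number of correct vertices is
$$\tfrac12\big(|D_+|+|D_-|+\xi(D_+)-\xi(D_-)\big)\le\frac n2+\Big(\sum_D\xi(D)^2\Big)^{1/2}.\qquad∎$$

**Theorem 7.3.** *Let $k\to\infty$ and $s\to\infty$, and fix $\beta\in(0,1)$. For every $\epsilon$, $\mathbb E\,\mathrm{err}\ge\beta n-o(n)$.*

*Proof.* Let $m=\lfloor\beta k\rfloor$. Divide a fixed set $V$ uniformly at random into $m$ clusters of size $\lfloor s\rfloor$, and divide the other vertices evenly among the remaining clusters. The adversary sets $G=0$ on $V\times V$, at cost at most $ms^2\le B$. The output is then independent of the partition of $V$.

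At most $\sqrt m$ output parts contain more than $\sqrt m\,s$ vertices of $V$. They account for at most $\sqrt m\,s=o(n)$ correct vertices of $V$.

The other parts contain at most $m^{3/2}s^2$ ordered pairs of vertices of $V$. Two distinct vertices of $V$ share a cluster with probability at most $1/m$. So the squared overlaps of these parts with the $m$ clusters have expected sum at most $ms+\sqrt m\,s^2$. By Cauchy–Schwarz, these parts account for at most $\sqrt{m(ms+\sqrt m\,s^2)}=o(n)$ correct vertices of $V$ in expectation. Since $|V|=\beta n-o(n)$, the theorem follows. ∎

## 8 Limitations of Our Approach

For $k\ge3$ we do not prove that $\theta(1-\beta)>1$ is necessary. For large $k$ it is not necessary information-theoretically, even when $B=0$ (see [CMSW25]). It is, however, the natural barrier for efficient algorithms when $k=o(\sqrt n)$. An adversary that deletes each intra-cluster pair with probability $\beta'<\beta$ produces a Stochastic Block Model with KS ratio $(1+o(1))\theta^2(1-\beta')^2$. Improving on our boundary would therefore cross the KS threshold with no adversary. This is conjectured to be hard, and [CMSW25] gives low-degree evidence.

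The factor $\theta/(\theta-1)$ in Theorem 6.1 is optimal as $k,\theta\to\infty$, and the bound becomes trivial exactly on that boundary. We do not claim that it is optimal in between. Finally, our algorithms are given $k$ and $\epsilon$, which the spectral algorithm of [CPRT22] does not need.
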